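\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{^{\prime}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the existence of log-linear models\\ without the overall effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-linear model for probabilities without the overall effect has no normalizing constant, and its multiplicative parameters are tied by a polynomial constraint instead. For an arbitrary system of real polynomial constraints with a non-negative solution, three geometric conditions are proved to be necessary and sufficient for the existence of a finite table, with a separate cell for each parameter, whose positively weighted monomials sum to one modulo the constraints. Equivalently, for a non-empty parameter space not containing the origin, the conditions tell when the semiring generated by the parameters is Archimedean. As an application, the rational formulas which occur as the MLE of a one-dimensional discrete model are classified in terms of lattice polygons.
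\end{abstract}

\section{Introduction}

An affine general log-linear model on a table with $I$ cells is specified by a non-negative integer design matrix $\mathbf{A}$, with columns $a_1,\dots,a_I$, and by positive weights $c_1,\dots,c_I$. It consists of the probability distributions
\begin{equation}\label{model}
p_i = c_i\,\theta^{a_i} = c_i\prod_{j=1}^J\theta_j^{a_{ji}}, \qquad i=1,\dots,I.
\end{equation}
The class includes the relational models of \citet{KRD}, and its maximum likelihood estimation was studied by \citet{KK}. When the overall effect is absent, no parameter is available to absorb the normalization. The condition $\sum_i p_i=1$ then restricts $\theta$ to a curved hypersurface, on which the likelihood is proportional to a single monomial.

The converse question is considered here. Given polynomial constraints on $\theta$, is there a finite table on which they make (\ref{model}) a probability distribution? In algebraic terms, one asks whether an ideal contains a polynomial $1-f$, where $f$ has non-negative coefficients and no constant term. The number of cells is not bounded in advance, so this is not a finite linear program.

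The question is closely tied to closed-form estimation. Building on \citet{Kapranov} and \citet{Huh}, \citet{DMS} showed that models with a rational MLE correspond to polynomials of this kind which vanish on a discriminantal variety, and searched for them by computer. \citet{BM} and \citet{ANO} studied the one-dimensional models whose parametrized score equation has a single complex root. These have the form $p_i=c_it^{k_i}(1-t)^{l_i}$, like the vaccination model of \citet{KK}. The model in Example 3.2 of \citet{KK}, which comes from the discriminant of a cubic \citep[Example 4]{DMS}, also has a rational MLE, but is not of this form. It suggests that there are further closed forms to be found.

Several special cases of the algebraic question are known. In one variable, \citet{Handelman92} proved, even with integer coefficients, that a Perron number is a root of some $1-f$ exactly when it has no other positive conjugate. The constraint that a homogeneous polynomial equals one leads to the positivity of its high powers, treated by \citet{CD} and \citet{TanTo}. Linear constraints which define a polytope were treated by \citet{Handelman88}. In general, if every $\theta_j$ is to be a term of $f$, the question is whether the semiring generated by the parameters is Archimedean. This is the hypothesis of the representation theorem of \citet{Krivine}. When squares are added to the semiring, it is equivalent to compactness \citep{Schm}. Without squares, compactness is not enough; see \citet{PS} for obstructions in the related Hermitian problem. The aim of this paper is to give a geometric criterion, valid for any number of constraints and without smoothness assumptions.

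Section \ref{sectionNotation} fixes the notation. The criterion, which is the main result, is proved in Section \ref{sectionMain}, where it is also simplified for a single constraint. In Section \ref{sectionClosed}, it is used to determine all rational formulas which are the MLE of some one-dimensional discrete model. The two examples mentioned above turn out to be the first two members of an infinite sequence.

\section{Background and notation}\label{sectionNotation}

Let $\fa=(P_1,\dots,P_s)$ be an ideal of $\R[\theta_1,\dots,\theta_J]$, and $X\subseteq\C^J$ be its zero set. The parameter space is $K=X\cap\R^J_{\geq0}$, and it is assumed to be non-empty. Write $\ell=\theta_1+\dots+\theta_J$, $|z|=(|z_1|,\dots,|z_J|)$, and $\|z\|=\ell(|z|)$. By convention, $0^0=1$. The set of polynomials with non-negative coefficients is denoted by $\cS$, and
$$F\preceq G \quad\mbox{means}\quad G-F\in\cS+\fa .$$
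Such inequalities can be added, and multiplied by members of $\cS$.

The ideal $\fa$ will be called \emph{normalizable} if it contains $1-f$ for some $f\in\cS$ with $f(0)=0$ in which each of $\theta_1,\dots,\theta_J$ has a positive coefficient. The terms of $f$ are then the cell probabilities (\ref{model}), and each parameter has a cell of its own. Any other collection of cells can be prescribed in the same way: for a design matrix $\mathbf{A}$, take the monomials $\theta^{a_i}$ as the new parameters, and the relations among them modulo $\fa$ as the new ideal. This ideal is normalizable exactly when $\mathbf{A}$, possibly after sums of its columns are appended, admits positive weights for which the total equals $1$ modulo $\fa$.

For a smooth function $\phi$ and a point $x\geq0$, define
$$u_\phi=(x_j\partial_j\phi)_j,\qquad d_\phi=(\sqrt{x_j}\,\partial_j\phi)_j,\qquad \bM_\phi=\big(\delta_{jk}\partial_j\phi+\sqrt{x_jx_k}\,\partial_j\partial_k\phi\big)_{j,k}.$$
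At $x>0$, the matrix $\bM_\phi$ is congruent to the Hessian of $\phi$ in the log-linear parameters $\log x$. Call $\phi$ \emph{regular} at $x$ if all $\partial_j\phi(x)$ are positive and $\bM_\phi(x)$ is positive definite. As $\bM_\ell$ is the identity matrix and $\bM_F$ is positive semidefinite for $F\in\cS$, the polynomial $F+\varepsilon\ell$ is regular on $\R^J_{\geq0}$ for any $\varepsilon>0$. At a zero of $\phi$,
\begin{equation}\label{product}
\bM_{\psi\phi}=\psi\bM_\phi+d_\psi d_\phi\tr+d_\phi d_\psi\tr, \qquad \bM_{\phi^2}=2d_\phi d_\phi\tr .
\end{equation}
If the eigenvalues of $\bM_\phi$ are at least $c>0$ on a box in $\R^J_{\geq0}$, then $\phi-c\ell$ is convex in $\log x$ there. Hence, for $x,v$ in the box and $u=u_\phi(x)$,
\begin{equation}\label{convex}
\phi(v)-\phi(x)\geq\log(v^u/x^u)+c\,\mathcal{D}(x,v),
\end{equation}
where $\mathcal{D}(x,v)=\sum_j\{x_j\log(x_j/v_j)-x_j+v_j\}$ is the Bregman divergence. By continuity, (\ref{convex}) extends from positive points to all pairs in which the support of $v$ contains that of $x$. For the remaining pairs, $v^u=0<x^u$, provided $\phi$ is regular at $x$.

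A function $\phi$ vanishing on $K$ is said to \emph{expose} $x\in K$ if it is regular at $x$ and, with $u=u_\phi(x)$,
$$v^u<x^u\quad\mbox{for all } v\in K\setminus\{x\}.$$
Thus $x$ is the unique MLE for the sufficient statistic $u$, and the constraint $\phi$ certifies the second-order conditions for a maximum.

Finally, a point $z\in\C^J$ is \emph{separated from} $K$ if $|z|^u>\sup_{v\in K}v^u$ for some $u\geq0$. When $K$ is compact, $u$ can be taken to be an integer vector, by perturbing its non-zero components and rescaling. If, in addition, all points of a compact set $Z$ are separated from $K$, then a sum of high powers of finitely many scaled monomials gives
\begin{equation}\label{separate}
h\in\cS \quad\mbox{with}\quad h<1/2 \mbox{ on } K,\qquad h(|z|)>2 \mbox{ for all } z\in Z.
\end{equation}

\begin{example}\label{ExampleConic}
For $0<b\leq2$, consider the constraint
$$P_b=1-\theta_1-\theta_2-(\theta_1^2-b\,\theta_1\theta_2+\theta_2^2)/5=0 .$$
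It is not the normalization of a table, because the coefficient of $\theta_1\theta_2$ has the wrong sign. For $b=1$, however, $(1+\ell/2)P_b=1-f$, where
$$10f=5(\theta_1+\theta_2)+7(\theta_1^2+\theta_2^2)+8\theta_1\theta_2+\theta_1^3+\theta_2^3 .$$
So this constraint defines a model on seven cells. It will be seen that a table exists for every $b<2$, but not for $b=2$. \qed
\end{example}

\section{A criterion for normalization without the overall effect}\label{sectionMain}

\begin{theorem}\label{ThMain}
An ideal $\fa$ with $K\neq\emptyset$ is normalizable if and only if the following conditions hold.
\begin{enumerate}
\item[(C1)] $0\notin X$ and, for some $\varepsilon>0$, the intersection of $X$ with the sector $\{z:\,|\im z_j|\leq\varepsilon\re z_j \mbox{ for all } j\}$ is bounded.
\item[(C2)] Every point of $X\setminus K$ is separated from $K$.
\item[(C3)] Every point of $K$ is exposed by a member of $\fa$.
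\end{enumerate}
\end{theorem}

Sufficiency rests on three lemmas. The first one provides inequalities which hold up to an auxiliary factor $q$; for results of this type in preordered semirings, see \citet{Fritz}. The other two will be used to remove the factor.

The first lemma uses the theorem of \citet{ET}: a real polynomial ideal contains a non-zero polynomial with non-negative coefficients if and only if none of its initial ideals, taken with respect to all real weight vectors $w$, has a strictly positive zero. It has the following consequence. \emph{If an ideal contains no such polynomial, its complex zero set contains a sequence of points with non-zero coordinates whose arguments all tend to $0$.} Indeed, let $\xi>0$ be a zero of the initial ideal for $w$. The Gr\"obner fan of the homogenized ideal is rational, so $w$ can be taken to be an integer vector. Then $(0,\xi)$ lies in the closure of the set of $(t,\zeta)$, $t\neq0$, for which $(t^{-w_j}\zeta_j)_j$ is a zero of the ideal \citep[cf.][Chapter 2]{MS}. This closure contains a holomorphic arc through $(0,\xi)$ on which $t$ is not constant, and on this arc $t$ takes all small positive values.

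\begin{lemma}\label{LemmaFactor}
Assume (C1). If $h\in\cS$ and $h<1$ on $K$, then $hq\preceq q$ for some $q\in\cS$ with $q(0)=1$.
\end{lemma}

\begin{proof}
As $K$ is compact, there are $\tau,\kappa\in(0,1)$ such that $h_0=h/\tau<\kappa$ on $K$. For $\sigma\subseteq\{1,\dots,J\}$, let $\mathfrak{p}_\sigma=(\theta_j:j\notin\sigma)$. It is shown first that
\begin{equation}\label{face}
(\tau-h)\,q_\sigma\in\cS+\fa+\mathfrak{p}_\sigma
\end{equation}
for some non-zero $q_\sigma\in\cS$ in the variables $\theta_j$, $j\in\sigma$.

Set the other variables to zero, and adjoin a new variable $\omega$ with the relation $\omega=h_0-\kappa$. Along a sequence of zeros whose arguments tend to $0$, the coordinates $\theta$ would be bounded, by (C1), and would accumulate in $K$. Then $\omega$ would accumulate at a negative number, which is impossible. The enlarged ideal therefore contains a non-zero polynomial with non-negative coefficients. After multiplication by $\omega$, it gives
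$$\sum_{k=1}^d q_k\,(h_0-\kappa)^k\equiv0 \pmod{\fa+\mathfrak{p}_\sigma},$$
where $q_k\in\cS$ are not all zero. Choose $N$ with $(1+\kappa^N)^d<2$. For $1\leq k\leq d$, write
$$(t^N-\kappa^N)^k=(1-\kappa^N)^k+(t-1)B_k(t).$$
The coefficients of $B_k$ are tail sums of the coefficients on the left, so they are at least $2-(1+\kappa^N)^d>0$. The polynomial $Q(t)=(t^N-\kappa^N)/(t-\kappa)$ also has positive coefficients. Multiplying the congruence by $Q(h_0)^d$ shows that $q_\sigma=\sum_kq_kQ(h_0)^{d-k}B_k(h_0)$ satisfies (\ref{face}).

Next, let $\mathcal{Q}$ be the set of $q\in\cS$ such that $hq\preceq\tau_q\,q$ for some $\tau_q<1$. It is closed under addition and under multiplication by $\cS$. Hence the monomials which occur in its members span an ideal $\mathfrak{m}$, and each $F\in\mathfrak{m}$ satisfies $F\preceq q$ for some $q\in\mathcal{Q}$. It suffices to show that $1\in\mathfrak{m}$.

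Otherwise, the monomial ideal $\mathfrak{m}$ has an associated prime, that is, $(\mathfrak{m}:\theta^a)=\mathfrak{p}_\sigma$ for some $a$ and $\sigma$. No monomial of $\tilde q=\theta^aq_\sigma$ lies in $\mathfrak{m}$. By (\ref{face}), $h\tilde q\preceq\tau\tilde q+q$ for some $q\in\mathcal{Q}$, and so
$$h(\tilde q+Cq)\preceq\tau\tilde q+(\tau_q+1/C)\,Cq .$$
Thus $\tilde q+Cq\in\mathcal{Q}$ for large $C$, a contradiction.
\end{proof}

The second lemma places $K$ on a smooth hypersurface which is strongly convex in the log-linear parameters. It is an analogue of the theorem of \citet{Ghomi} that a compact strictly convex submanifold lies on an ovaloid.

\begin{lemma}\label{LemmaGauge}
Assume (C1) and (C3). There is a function $g$ on $\R^J_{\geq0}\setminus\{0\}$ which is positive, real analytic, homogeneous of degree one and regular, and such that, in a complex neighbourhood of $K$, $g-1$ is a holomorphic multiple of a polynomial $R\in\fa$.
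\end{lemma}

\begin{proof}
Suppose that $\phi$ exposes $x^*\in K$. Then each $x\geq0$ close enough to $x^*$ and with $\phi(x)\geq0$ satisfies
\begin{equation}\label{stable}
v^{u}<x^{u}\quad\mbox{for all } v\in K\setminus\{x\}, \qquad u=u_\phi(x).
\end{equation}
For $v$ in a small, relatively open box around $x^*$, this follows from (\ref{convex}). The rest of $K$ is compact, and there it follows from the strict inequality at $x^*$. Indeed, as $x\to x^*$, the value $x^{u_\phi(x)}$ converges to its value at $x^*$, the factors $v_j^{u_j}$ with $x_j^*>0$ converge uniformly, and the other factors are at most $1+o(1)$.

In particular, $\phi$ exposes all points of $K$ near $x^*$. Choose finitely many $\phi_i\in\fa$, and smooth $\chi_i\geq0$ summing to $1$ on $K$, such that $\phi_i$ exposes every point of $K$ in the support of $\chi_i$. Put
$$\phi=\sum_i\chi_i\phi_i+C\sum_i\phi_i^2 .$$
On $K$, the gradient of $\phi$ is $\sum_i\chi_i\nabla\phi_i$. By (\ref{product}), $\bM_\phi$ is bounded from below by $\sum_i\chi_i\bM_{\phi_i}-\sum_id_{\chi_i}d_{\chi_i}\tr/(2C)$. For large $C$, therefore, $\phi$ exposes every point of $K$.

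Let $U$ and $\partial U$ be the sets of $x\geq0$ whose distance from $K$ is at most $\delta$ and exactly $\delta$, respectively. For small $\delta$, $0\notin U$ and $\phi$ is regular on $U$. Moreover, by (\ref{stable}), all points of $Z=\partial U\cap\{\phi\geq0\}$ are separated from $K$. Take $h$ as in (\ref{separate}), take $\eta>0$ such that $\phi<-\eta$ on $\partial U\cap\{h\leq2\}$, and take $T>\max_U\ell$. For large $m$, the regular polynomial
$$F=h^m+\eta(\ell/T-1)$$
is smaller than $\phi=0$ on $K$ and greater than $\phi$ on $\partial U$. Let $\zeta(t)$ be a smooth convex function equal to $\max(t,0)$ outside a sufficiently small interval around $0$. Define $\rho=F+\zeta(\phi-F)$ on $U$, and $\rho=F$ elsewhere.

The function $\rho$ is smooth on $\R^J_{\geq0}$. It is regular, since its gradient is a convex combination of those of $F$ and $\phi$, and $\bM_\rho$ is the same combination of $\bM_F$ and $\bM_\phi$ plus a positive semidefinite matrix. Also, $\rho(0)<0$, and $\rho>0$ where $\ell=2T$. Near $K$ one has $\rho=\phi$, and away from $K$ one has $\sum_iP_i^2>0$. Hence $\rho=\sum_i\psi_iP_i$ with smooth $\psi_i$. Approximate each $\psi_i$, with its first two derivatives, by a polynomial on the simplex $\{x\geq0:\ell(x)\leq2T\}$. This gives $R\in\fa$ which is regular on the simplex, negative at $0$, and positive where $\ell=2T$.

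Each ray contains exactly one zero of $R$ in the simplex; write it as $x/g(x)$. The function $g$ is homogeneous and analytic, equals $1$ on $K$, and satisfies $R=\psi\,(g-1)$ near $\{g=1\}$, with an analytic $\psi>0$. Hence all $\partial_jg>0$ and, by (\ref{product}), $\bM_g$ is positive definite on the orthogonal complement of $d_g$. Euler's identities give $\bM_g\sqrt{x}=d_g$ and $d_g\tr\sqrt{x}=g>0$. Thus $\bM_g$ is positive definite on the whole space.
\end{proof}

The third lemma is a version, for functions which are analytic only near the orthant, of the positivity of high powers of a polynomial \citep{CD,TanTo}. Its proof is given in the Appendix.

\begin{lemma}\label{LemmaPowers}
Let $g$ be positive, real analytic, homogeneous of degree one and regular on $\R^J_{\geq0}\setminus\{0\}$. There are a complex neighbourhood $V$ of $\{x\geq0:g(x)=1\}$, constants $C>0$ and $r\in(0,1)$, and polynomials $G_n$ such that, for all large $n$,
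$$|G_n-g^n|\leq Cr^n \mbox{ on } V,\qquad G_n\in\cS,\qquad CG_{n+1}-\ell G_n\in\cS .$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{ThMain}]
\emph{Necessity.} Let $1-f\in\fa$, with $f$ as in the definition. Clearly, $0\notin X$. In a narrow sector, $\re f(z)\geq f(|z|)/2$, which gives (C1). Inequality (\ref{convex}) holds for $f$ on the whole orthant, so $f-1$ exposes every point of $K$. If $z\in X\setminus K$, some linear term of $f(z)$ is not a non-negative number, and hence $f(|z|)>f(z)=1$. Then $f(x)=1$ at $x=t|z|$ for some $t\in(0,1)$. With $u=u_f(x)$, (\ref{convex}) gives $v^u\leq x^u<|z|^u$ on $K$, which is (C2).

\emph{Sufficiency.} Take $g$ and $R$ from Lemma \ref{LemmaGauge}, and $G_n$ from Lemma \ref{LemmaPowers}. Shrink $V$ to an open neighbourhood of $K$ on which $g-1$ is a holomorphic multiple of $R$. Choose $\varepsilon>0$ with $\varepsilon\ell<1/2$ on $K$. By (C2), one can apply (\ref{separate}) to $Z=\{z\in X\setminus V:\varepsilon\|z\|\leq1\}$. Adding $\varepsilon\ell$ to the resulting polynomial, one obtains $h$ such that
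$$h-\varepsilon\ell\in\cS,\qquad h<1\mbox{ on }K,\qquad \{z\in X:\,h(|z|)\leq1\}\subset V.$$
Let $q$ be given by Lemma \ref{LemmaFactor}.

For a complex polynomial $F$, let $F^+\in\cS$ be obtained by replacing the coefficients with their absolute values, and define
$$\nu(F)=\inf\{t\geq0:\ G^+q\preceq tq \mbox{ for some } G \mbox{ with } G-F\in\fa\,\C[\theta]\}.$$
This is a submultiplicative seminorm which vanishes on $\fa$. It is finite, because $\nu(\theta_j)\leq1/\varepsilon$, and evaluation at a point of $K$ shows that $\nu(1)=1$. Since $1\preceq q$,
\begin{equation}\label{order}
\pm F\preceq tq\quad\mbox{whenever } F \mbox{ is real and } \nu(F)<t .
\end{equation}

Let $\mathcal{B}$ be the commutative Banach algebra obtained by completion with respect to $\nu$. A character of $\mathcal{B}$ is the evaluation at a point $z\in X$ such that $|F(z)|\leq\nu(F)$ for all $F$. Choosing $F$ with $F^+=h$ and $F(z)=h(|z|)$ gives $h(|z|)\leq1$. So the joint spectrum of $\theta_1,\dots,\theta_J$ lies in $V$. By the holomorphic functional calculus \citep[Chapter I, \S4]{Bourbaki}, the map from polynomials to $\mathcal{B}$ extends to a continuous homomorphism on the holomorphic functions on $V$. It sends $R$ to $0$, and thus $g$ to $1$. Lemma \ref{LemmaPowers} now implies that
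\begin{equation}\label{close}
\nu(G_n-1)\to0 .
\end{equation}

Let $d=\deg q$. By Lemma \ref{LemmaPowers}, $\ell^kG_n\preceq C^kG_{n+k}$, and hence $qG_n\preceq C_1\sum_{k=0}^dG_{n+k}$, where $C_1$ does not depend on $n$. By (\ref{order}) and (\ref{close}), for large $n$,
$$q\preceq qG_n+q/4\preceq C_1\sum_{k=0}^dG_{n+k}+q/4\preceq C_1(d+1)+q/2 .$$
Consequently, $\varepsilon\ell\preceq hq\preceq q\preceq2C_1(d+1)$. This means that $1-f_0\in\fa$ for some $f_0\in\cS$ with positive linear terms. Evaluation at a point of $K$, which is not the origin, gives $f_0(0)<1$. Then $f=(f_0-f_0(0))/(1-f_0(0))$ is as required.
\end{proof}

\begin{corollary}\label{CorArch}
Let $K$ be non-empty and compact, with $0\notin K$. The following are equivalent: (i) conditions (C1)--(C3) hold; (ii) the semiring $\cS+\fa$ is Archimedean, that is, each real polynomial $F$ satisfies $F\preceq C$ for some constant $C$; (iii) each polynomial which is positive on $K$ belongs to $\cS+\fa$.
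\end{corollary}

\noindent By Theorem \ref{ThMain} and the last step of its proof, (i) is equivalent to $\ell\preceq C$ for some $C$. This implies (ii) and follows from (iii). That (ii) implies (iii) is the theorem of \citet{Krivine}. Notice that each of (i) and (ii) already forces $K$ to be compact.

For a single constraint, convexity need not be assumed. The next statement is a counterpart of the theorem of \citet{Handelman92} for real polynomials in several variables.

\begin{corollary}\label{CorPerron}
Let $\fa=(P)$, where $P(0)=1$ and $K\neq\emptyset$. Then $\fa$ is normalizable if and only if (C1) holds and, for every $x\in K$: (i) $\partial_jP(x)<0$ for all $j$; (ii) $x$ is the only zero of $P$ in the polydisc $|z|\leq x$. In this case, $K=\{x\geq0:f(x)=1\}$ is the whole parameter space of the model.
\end{corollary}

\begin{proof}
If $P$ divides $1-f$, then (ii) follows from the triangle inequality. On $K$, $\nabla P$ is a non-zero multiple of $\nabla f$, and the multiplier is negative because $P>0$ between $0$ and $x$.

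Conversely, by (C1) and (i), the set of rays which meet $K$ is closed and open. By (ii), each ray then meets $K$ exactly once, which also yields the last claim. So $K=\{g=1\}$, where $g$ is analytic and homogeneous of degree one, with all $\partial_jg>0$. By (ii), $g(|z|)>1$ on $X\setminus K$. For $z$ near $x\in K$, the point $z/g(z)$ lies in $X$, and hence $|g(z)|<g(|z|)$ unless $z$ is a multiple of a non-negative vector.

The classical argument for ridge functions is now applied. Let $w$ be real and not constant on the support of $x$, and put $L(t)=\log g((x_je^{tw_j})_j)$. Then $\re L(t)<L(\re t)$ for small non-real $t$. So $L$ has a first non-linear Taylor term $\gamma t^k$, and $\gamma(\cos k\varphi-\cos^k\varphi)\leq0$ for all $\varphi$. Small $\varphi$ gives $\gamma>0$, and $\varphi=2\pi/k$ excludes $k\geq3$. Thus $L''(0)>0$. If $w$ is a non-zero constant on the support, then $L''(0)=0$ and $L'(0)\neq0$. In both cases $(e^L)''(0)>0$, so $g$ is regular.

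By (\ref{product}), and by (\ref{convex}) applied to $g$, the polynomial $CP^2-P$ exposes $x$ for large $C$, which is (C3). Any $z$ with $g(|z|)>1$ is then separated from $K$, which gives (C2).
\end{proof}

\begin{example}
Example \ref{ExampleConic} is revisited. For $x\in K$, one has $x_1+x_2\leq1$, so (i) holds. If $|z|\leq x$, then $\re(x_1x_2-z_1z_2)\leq2\sum_j(x_j-\re z_j)$. Hence $\re P_b(z)\geq(1-2b/5)\sum_j(x_j-\re z_j)$, which is (ii). For $b<2$, the quadratic part of $P_b$ is definite, so (C1) holds and a table exists. For $b=2$, the zeros $\theta_{1,2}=t\pm \mathrm{i}\sqrt{5(2t-1)}/2$, $t\to\infty$, violate (C1), and no polynomial $1-f$ with $f \in \cS$, $f(0)=0$, vanishes on all of them.

Similarly, $(1-\theta)(1+2\theta)$ violates only (C2), and $(1-\theta)(2-\theta)$ violates only (C3). None of the three conditions can be dropped. \qed
\end{example}

\section{One-dimensional models with a closed-form MLE}\label{sectionClosed}

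By Theorem 1 and Lemma 3 of \citet{DMS}, a model in the open probability simplex has a rational MLE if and only if it is the image of a map
\begin{equation}\label{horn}
\hat p_i(y)=\lambda_i\prod_k(H_ky)^{h_{ki}},\qquad y\in\R^I_{>0},
\end{equation}
whose components are positive and sum to $1$. Here $\mathbf{H}=(h_{ki})$ is an integer matrix whose rows $H_k$ are non-zero, pairwise non-parallel, and sum to zero. The map (\ref{horn}) is then the MLE.

\begin{lemma}\label{LemmaRank}
If the model is one-dimensional, then $\mathbf{H}$ has rank two.
\end{lemma}

\begin{proof}
The Jacobian $\mathbf{S}=\sum_kH_k\tr H_k/(H_ky)$ of $\log\hat p$ has rank at most one. So $(v\tr\mathbf{S}v)(e\tr\mathbf{S}e)=(v\tr\mathbf{S}e)^2$ for all $v,e$. If $H_1v=0$ and $H_1e=1$, only the second factor has a pole on $H_1y=0$. Therefore, $\sum_{k>1}(H_kv)^2/(H_ky)=0$ on this hyperplane. Comparing poles, one finds that the rows in any plane through $H_1$ have a sum parallel to $H_1$. The same holds for every row, so the rows in a plane spanned by two of them sum to zero. If $H_1$ lies in $m$ such planes, then $0=\sum_kH_k=(1-m)H_1$, and $m=1$.
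\end{proof}

After the lattice generated by the columns of $\mathbf{H}$ is identified with $\Z^2$, the MLE becomes
\begin{equation}\label{horn2}
\hat p_i=\lambda_i\prod_k(b_ku)^{b_ka_i},\qquad u=\sum_iy_ia_i,
\end{equation}
where the column vectors $a_i$ generate $\Z^2$, and the row vectors $b_k\in\Z^2$ are non-zero, pairwise non-parallel, and sum to zero. Call a non-empty family $\{b_k\}$ of this kind \emph{realizable} if (\ref{horn2}) is positive and sums to $1$ for some $\lambda_i$ and some $a_i$ generating $\Z^2$. The family is the formula for the MLE, separated from the table to which it is applied.

Consider the families of the form $\{n_1,n_2,-m_1,\dots,-m_r\}$, where
\begin{equation}\label{shape}
m_k=\alpha_kn_1+\beta_kn_2,\qquad \alpha_k,\beta_k>0,\qquad \sum_k\alpha_k=\sum_k\beta_k=1,
\end{equation}
numbered so that $\beta_k/\alpha_k$ increases. Put $v_0=n_1$ and $v_k=v_{k-1}-m_k$, so that $v_r=-n_2$. Let $\Pi$ be the closed polygon with vertices $0,v_0,\dots,v_r$. In the basis $(n_1,-n_2)$, it is the region under the graph of a convex decreasing function.

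\begin{theorem}\label{ThCurves}
A family $\{b_k\}$ is realizable if and only if it has the form (\ref{shape}) and $\Pi$ contains no point of $2\Z^2$ other than the origin.
\end{theorem}

For a family of the form (\ref{shape}) and $t=n_1u/n_2u$, formula (\ref{horn2}) reads $\hat p_i=c_ix_{a_i}(t)$, where
$$x_a(t)=t^{n_1a}\prod_k(\alpha_kt+\beta_k)^{-m_ka}.$$
Direct differentiation gives
\begin{equation}\label{score}
\frac{d}{dt}\log x_a(t)=\kappa(t)(n_1a-t\,n_2a),\qquad \kappa(t)=\frac1t\sum_k\frac{\alpha_k\beta_k}{\alpha_kt+\beta_k}.
\end{equation}
For $\im t\geq0$, the argument of $x_a(t)$ equals $\pi\Theta(t)a$, where
$$\pi\Theta(t)=\arg(t)\,n_1-\sum_k\arg(\alpha_kt+\beta_k)\,m_k .$$
So all $x_a(t)$ are positive exactly when $\Theta(t)\in2\Z^2$. The next lemma is a special case of the description of discriminant coamoebas by \citet{NP}.

\begin{lemma}\label{LemmaArg}
$\Theta$ maps the open upper half-plane onto the interior of $\Pi$. On the intervals into which the points $t_k=-\beta_k/\alpha_k$ divide the negative axis, it equals $v_0,\dots,v_r$. Its limit values at $t_k$ form the closed edge $[v_{k-1},v_k]$.
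\end{lemma}

\begin{proof}
The last two statements follow from the definition. Replace each of $0,t_1,\dots,t_r,\infty$ by the half-circle of directions of approach. Then $\Theta$ extends continuously to a closed disc, whose boundary it maps once around $\partial\Pi$. For non-real $t$, $t\kappa(t)$ is not real, so by (\ref{score}) the Jacobian of $\Theta$ does not vanish. By the mapping degree, each interior point of $\Pi$ has one preimage and exterior points have none. The image is open, so it does not meet $\partial\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThCurves}]
\emph{Necessity.} Let $\mathcal{C}$ be the cone generated by the $a_i$. As $\hat p$ is positive and finite, no $b_k$ vanishes in the interior of $\mathcal{C}$, and $\mathcal{C}$ is pointed. No $b_k$ is positive on all of $\mathcal{C}\setminus\{0\}$, for then all non-constant $\hat p_i$ would vanish at $b_ku=0$, while their sum is a positive constant. Differentiating $\sum_i\hat p_i=1$ shows that $\sum_i\hat p_ia_i$ is parallel to $u$. So $\hat p$ cannot have a strictly positive limit on a boundary ray of $\mathcal{C}$, and some $b_k$ vanishes on this ray. Since $\hat p$ is bounded, this $b_k$ is non-negative on $\mathcal{C}$. The two rays give $n_1$ and $n_2$, and the other $b_k$ are negative on $\mathcal{C}\setminus\{0\}$. This is (\ref{shape}), and
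\begin{equation}\label{total}
\sum_ic_ix_{a_i}(t)=1,\qquad c_i>0 .
\end{equation}

Suppose that $\Pi$ contains a non-zero point of $2\Z^2$. If it is interior, then, by Lemma \ref{LemmaArg}, all terms of (\ref{total}) are positive at a non-real $t$. By (\ref{score}), the derivative of (\ref{total}) expresses this $t$ as a ratio of two positive numbers, which is impossible. If the point lies on $[v_{k-1},v_k]$, then, along a path to $t_k$, all non-constant terms of (\ref{total}) tend to infinity with arguments tending to $0$, which is also impossible. If it lies on $[0,n_1]$, then $n_1$ is not primitive and no $n_1a_i$ equals $1$. At $t=0$, the terms with $n_1a_i\geq2$ have zero derivative, and the non-constant terms with $n_1a_i=0$, which exist, have a negative one. This contradicts (\ref{total}). The edge $[0,-n_2]$ is treated in the same way, with $1/t$ in place of $t$.

\emph{Sufficiency.} Let $a_1,\dots,a_J$ be the minimal generators of the semigroup $\{a\in\Z^2:n_1a\geq0,\,n_2a\geq0\}$. They generate $\Z^2$. Exactly one of them, say $a_1$, has $n_1a_1=0$. The condition on $\Pi$ makes $n_1$ primitive, so $n_1a_j=1$ for some $j$. The same is true of $n_2$. Let $\fa$ be the ideal of relations among the functions $x_j=x_{a_j}$. The map $x=(x_1,\dots,x_J)$ is proper on the Riemann sphere without $t_1,\dots,t_r$, so $X$ is its image, and $0\notin X$. By Lemma \ref{LemmaArg} and complex conjugation, $K=x([0,\infty])$, and the arguments of $x(t)$ cannot all tend to $0$ as $t\to t_k$. Hence (C1) holds.

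The function $x_1$ is strictly decreasing on $[0,\infty]$, so each point of $K$ has a single preimage. The derivative of $x$ does not vanish there, and $X$ is smooth along $K$. Thus each real covector which annihilates the tangent line is the gradient of some $\phi\in\fa$.

Let $0<t^*<\infty$, and choose $y\in\R^J_{>0}$ such that $u=\sum_jy_ja_j$ has $n_1u=t^*$ and $n_2u=1$. By (\ref{score}), the derivative of $L(t)=\log x(t)^y$ is $\kappa(t)(t^*-t)$. So $t^*$ is the unique maximum of $L$, and $L''(t^*)<0$. Take $\phi\in\fa$ with $u_\phi(x(t^*))=y$. Differentiating $\phi(x(t))=0$ twice gives $w\tr\bM_\phi w=-L''(t^*)>0$ for $w=(\dot x_j/\sqrt{x_j})_j$. This vector spans the common kernel of the $d_{P_i}\tr$. By (\ref{product}), $\phi+C\sum_iP_i^2$ exposes $x(t^*)$ for large $C$.

At $t=0$, only $x_1$ is non-zero, and it attains its unique maximum there. The tangent vector has a negative component, $\dot x_1$, and a positive one, $\dot x_j$ with $n_1a_j=1$. Hence some $\phi\in\fa$ has a strictly positive gradient at $x(0)$, and $\phi+C\phi^2$ exposes $x(0)$ for large $C$. The point $t=\infty$ is symmetric. This proves (C3).

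Finally, for $t\notin[0,\infty]$, one has $|\alpha_kt+\beta_k|<\alpha_k|t|+\beta_k$, and so $|x_j(t)|>x_j(|t|)$ for all $j$. The vector $y$ chosen for $t^*=|t|$ separates $x(t)$ from $K$, which is (C2). Theorem \ref{ThMain} now supplies an identity (\ref{total}) whose exponents lie in the semigroup and include $a_1,\dots,a_J$.
\end{proof}

Every resulting model has the form (\ref{model}), with two parameters and with the columns $(n_1a_i,n_2a_i)\tr$. For a realizable family, the possible tables are the positive solutions of the linear identity (\ref{total}). For $r=1$, the condition on $\Pi$ restricts the lattice generated by the exponents of a polynomial which equals one on a line. This case is the problem of invariant monomial maps between spheres, studied by \citet{DL}.

\begin{corollary}
For any linearly independent primitive $n_1,n_2\in\Z^2$, the number of realizable families (\ref{shape}) is finite and positive. Moreover, for each $r\geq1$, there is a one-dimensional model whose MLE involves exactly $r+2$ pairwise non-proportional linear forms.
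\end{corollary}

\begin{proof}
The $v_k$ are lattice points of the triangle with vertices $0,n_1,-n_2$, so there are finitely many choices. For existence, take the vertices of the convex hull of the non-zero lattice points in the cone spanned by $n_1$ and $-n_2$. Twice any point of this hull lies outside $\Pi$.

For the last claim, let $v_0=(1,0)$, $v_1=(0,1)$, and $v_{k+1}=3v_k-v_{k-1}$. The sequence $\det(v_0,v_k)$ increases, $\det(v_k,v_r)$ decreases, and both are strictly convex, so the family has the form (\ref{shape}). The polygon $\Pi$ is a union of triangles $0,v_{k-1},v_k$ of area $1/2$. Its only non-zero lattice points are the $v_k$, which are primitive.
\end{proof}

\begin{example}
In the sequence just constructed, $r=1$ gives the formula for the vaccination model of \citet{KK}, and $r=2$ gives the one in their Example 3.2. The case $r=3$ is realized on nine cells:
$$\mathbf{A}=\left(\begin{array}{ccccccccc}8&3&6&7&4&5&2&1&0\\0&1&2&5&4&7&6&3&8\end{array}\right),$$
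$$c=2^{-16}\,(3125,\,51200,\,3500,\,216,\,318,\,216,\,3500,\,51200,\,3125)\tr .$$
Let $(u_1,u_2)\tr=\mathbf{A}y$ and $s=2(u_1-u_2)/(u_1+u_2)$. All cell probabilities are weighted Laurent monomials in $\theta_1^3\theta_2$ and $\theta_1\theta_2^3$, and the MLE is given by
$$\hat\theta_1^3\hat\theta_2=\frac{(2+s)^3(2-s)}{(3+s)^2(3-s)},\qquad \hat\theta_1\hat\theta_2^3=\frac{(2-s)^3(2+s)}{(3-s)^2(3+s)} .$$
Substitution confirms that the total equals $1$. The five linear forms are $u_1$, $u_2$, $5u_1+u_2$, $u_1+u_2$, and $u_1+5u_2$.

In general, the factor $\kappa$ in (\ref{score}) contributes $r-1$ negative roots to the score equation, and they do not depend on the data. This is why only $r=1$ appears when all roots are counted, as in \citet{BM}. \qed
\end{example}

\section{Conclusion}

Whether polynomial constraints can replace the normalizing constant, on a finite table with a cell for each parameter, is decided by their geometry. Each parameter value must be a unique and non-degenerate MLE, every other complex solution must be separated from the parameter space by a monomial, and the solutions must avoid the origin and stay bounded near the positive directions. For rational MLEs in dimension one, the existence of a table reduces to a condition on the lattice points of a polygon.

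The proof gives no bound on the number of cells. The criterion is also stated relative to the cells which the table must contain. Only for one-dimensional models with a rational MLE has this choice been eliminated here.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{LemmaPowers}}

\begin{proof}
\emph{Step 1: a local inequality.} Let $d(z)$ be the distance from $z/\ell(z)$ to the probability simplex, with $d(z)=\infty$ if $\ell(z)=0$. The formula $g(z)=\ell(z)g(z/\ell(z))$ extends $g$ holomorphically to the points with small $d(z)$. Write $z_j=x_je^{\mathrm{i}\varphi_j}$, where $x=|z|$ and $|\varphi_j|\leq\pi$. Put $w_j=\sqrt{x_j}(e^{\mathrm{i}\varphi_j}-1)$ and $W=\sum_j|w_j|^2$. Then $\re(z_j-x_j)=-|w_j|^2/2$ and $\|z-x\|^2\leq\|x\|W$. If $\|z-x\|\leq\eta_0\|x\|$, Taylor's formula and homogeneity give
$$\re g(z)-g(x)=-\frac12\sum_j\partial_jg(x)(\re w_j)^2-\frac12(\im w)\tr\bM_g(x)(\im w)+O(\eta_0W).$$
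So, for a small $\eta_0$ and some $c>0$,
\begin{equation}\label{ridge}
\re g(z)\leq g(x)-c\sum_jx_j\varphi_j^2 .
\end{equation}

Fix a small $\eta$. If $d(z)\leq\eta$, multiply $z$ by the scalar of modulus one which makes $g(z)$ positive. Then $\|z-|z|\|=O(\eta\|z\|)$, and (\ref{ridge}) applies. Hence $|g(z)|\leq g(|z|)$, with equality only if $d(z)=0$. By compactness, for some $\varepsilon>0$,
\begin{equation}\label{gap}
|g(z)|\leq g(|z|)/(1+3\varepsilon)\quad\mbox{whenever }\ \eta/2\leq d(z)\leq\eta .
\end{equation}
Set $\tilde g=g$ where $d<\eta$, and $\tilde g=0$ elsewhere.

\emph{Step 2: the polynomials.} With $g(0)=0$, the set $D=\{z:g(|z|)<1+3\varepsilon\}$ is a logarithmically convex complete Reinhardt domain. It is therefore a domain of holomorphy, and the additive Cousin problem is solvable on it \citep[Sections 2.5 and 5.5]{Hormander}. By (\ref{gap}), $Y=\{z\in D:\tilde g(z)=1\}$ is closed in $D$. So there is a function $\Phi$, holomorphic on $D\setminus Y$, such that $\Phi-1/(1-g)$ extends holomorphically to $D\cap\{d<\eta\}$. After averaging $\Phi(z)$ with $\overline{\Phi(\bar z)}$, its Taylor coefficients at $0$ are real. Let $G_n$ be the homogeneous part of degree $n$.

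The difference $\Phi-1/(1-\tilde g)$ is holomorphic in $D$ along each complex line through $0$. By (\ref{gap}) and compactness, it is bounded on $\{g(|z|)\leq1+2\varepsilon\}$. Cauchy's estimates on these lines give
\begin{equation}\label{cauchy}
|G_n(z)-\tilde g(z)^n|\leq C\left(\frac{g(|z|)}{1+2\varepsilon}\right)^n\quad\mbox{for all } z\in\C^J .
\end{equation}
This is the first claim, with $V=\{d(z)<\eta,\ g(|z|)<1+\varepsilon\}$.

\emph{Step 3: the coefficients.} Write $E=\sum_nG_n/n!=\sum_aE_a\theta^a$. For $a\neq0$, let $\mu_a$ be the minimum of $e^{g(x)}x^{-a}$ over $x\geq0$. At a minimizer $x$, one has $x_j\partial_jg(x)=a_j$, so $x_j$ lies between two constant multiples of $a_j$. By Cauchy's formula,
$$\frac{E_a}{\mu_a}=\frac1{(2\pi)^J}\int_{[-\pi,\pi]^J}E(z)\,e^{-g(x)-\mathrm{i}a\tr\varphi}\,d\varphi,\qquad z_j=x_je^{\mathrm{i}\varphi_j}.$$
By (\ref{cauchy}), replacing $E$ with $e^{\tilde g}$ causes an error which is exponentially small in $\|a\|$. So does restricting the integral to $\|z-x\|\leq\eta_1\|x\|$, for any fixed $\eta_1>0$, because elsewhere $\re\tilde g(z)/g(x)$ is bounded above by a constant smaller than $1$, by Step 1 and compactness. Choose $\eta_1$ so small that $\tilde g=g$ and (\ref{ridge}) hold on the remaining region.

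Any sequence with $\|a\|\to\infty$ has a subsequence along which $x/\|x\|\to\xi$, $a_j\to\infty$ for $j$ in a set $\sigma$, and $a_j$ is constant for $j\notin\sigma$. Substitute $\varphi_j=s_j/\sqrt{x_j}$ for $j\in\sigma$. By Taylor's formula, pointwise,
$$g(z)-g(x)-\mathrm{i}a\tr\varphi\ \to\ -\frac12\sum_{j,k\in\sigma}\bM_g(\xi)_{jk}s_js_k+\sum_{j\notin\sigma}a_j(e^{\mathrm{i}\varphi_j}-1-\mathrm{i}\varphi_j).$$
Inequality (\ref{ridge}) justifies dominated convergence. The limiting integral is a Gaussian integral multiplied by $\prod_{j\notin\sigma}2\pi e^{-a_j}a_j^{a_j}/a_j!$, and is positive and finite. Consequently, for large $\|a\|$, the quantity $E_a\mu_a^{-1}\prod_j(1+a_j)^{1/2}$ lies between two positive constants. In particular, $G_n\in\cS$ for large $n$.

Evaluating $e^{g(x)}x^{-a}$ at the minimizer for $a+e_j$, where $e_j$ is a unit vector, gives $\mu_a\leq C_2(a_j+1)\mu_{a+e_j}$. Hence $n!\,E_a\leq C_3\,(n+1)!\,E_{a+e_j}$ whenever $n=\|a\|$ is large. That is, $C_3G_{n+1}-\theta_jG_n\in\cS$. Summation over $j$ completes the proof.
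\end{proof}

\end{document}
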